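# The Topological Cost of ReLU Classification, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional data are often modelled by low-dimensional manifolds, whose topology appears to limit how small a classifier can be. Existing theory measures this effect by Betti numbers. We determine it for each individual problem. Let one class be a possibly thickened $d$-manifold or polyhedron in $\mathbb R^D$, with $D\ge\max\{2d+3,6\}$, let the other be any closed set disjoint from it, and allow the data to be deformed by a homeomorphism of $\mathbb R^D$. Consider the least $s$ for which a ReLU network with $s$ neurons and $s$-bit weights separates the classes. Up to constant factors, it is the least $s$ for which a program of $s^3$ bits, using $s$ bits of memory, prints a complex that fits up to homotopy between the first class and the complement of the second. The running time of the program plays no role. We also treat prescribed width and depth, and real weights.

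## 1 Introduction

Neural networks are universal approximators (Cybenko, 1989), but universality says little about the size a given task requires. When the data lie on a manifold, approximation rates depend on its intrinsic dimension (Chen et al., 2019). Experiments indicate that its topology matters too (Naitzat et al., 2020). Guss and Salakhutdinov (2018) asked which architectures can produce a decision region with the homology of a given data set.

Yao, Goswami and Chen (2024) proposed a way to isolate the contribution of topology. First move the data by a homeomorphism to a convenient *topological representative*, and then classify the representative. For thickened 1-manifolds with total Betti number $\beta$, in fixed dimension, they bound the second stage by $O(\beta^2/\epsilon)$ neurons at risk $\epsilon$. They suggest that sharper results will need descriptors finer than Betti numbers.

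We identify such a descriptor and prove matching upper and lower bounds. Call a finite simplicial complex a *model* of two classes $\mathcal M_1,\mathcal M_0$ if the inclusion $\mathcal M_1\to\mathbb R^D\setminus\mathcal M_0$ factors through it up to homotopy.

**Main Theorem (Informal).** *Let $\mathcal M_1\subset\mathbb R^D$ be any compact, possibly thickened, $d$-manifold, with $D\ge\max\{2d+3,6\}$. The size of the smallest bounded-precision classifier of a topological representative is $\Theta(\kappa)$. Here $\kappa$ is the least $s$ such that a program of length $s^3$ prints a model using memory $s$.*

The upper bound cannot come from simulating the program. A network with $s$ neurons and $s$-bit weights is evaluated in polynomial time, whereas the program may run for $2^{\Theta(s)}$ steps. Unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, the network cannot in general even test whether a simplex is printed. Our network checks only single steps of the computation. Its decision region contains all runs, correct and incorrect, glued so that the homotopy type is that of the printed complex.

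The theorem and its companion for decision regions give the following sharp orders in fixed, sufficiently large ambient dimension. All the lower bounds allow arbitrary real weights and arbitrary geometry.

| Task | Neurons |
|---|---|
| Classify a thickened 1-manifold (worst case) | $\Theta(\log\beta)$ |
| Realize it as a decision region (worst case) | $\Theta(\beta^{1/6})$ |
| Separate a manifold with $\beta=1$, $H_1=\mathbb Z/2^n$ from its shell | $\Theta(\log n)$ |
| The same with $H_1=\mathbb Z/p$, for most primes $p<2^n$ | $\Theta(n^{1/3})$ |
| Realize a thickened complex with $N$ simplices (worst case) | $\Theta((N\log N)^{1/3})$ |

In particular, no function of the Betti numbers bounds the cost for general manifolds.

Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 states the results. Complete proofs are in the Appendix.

## 2 Related Works

**Network size and data topology.** Bianchini and Scarselli (2014) and Ergen and Grillo (2024) bound the largest Betti numbers that an architecture can produce. The latter obtain Betti numbers at least $\beta$ with $O(\log\beta)$ neurons. Such results do not say which spaces occur. Lee and Ye (2023) bound widths through the number of simplices or holes of a given shape. Ren and Lim (2026) derive obstructions for narrow networks from linking numbers, and Beshkov (2026) realizes wedges and products of spheres as images of networks. We know of no earlier characterization for individual topological types.

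**Networks, programs and polyhedra.** Space-bounded description length is a classical notion (see Allender et al., 2006). Musat (2026) relates the Kolmogorov complexity of a string to the weight norm of a network that emits it. Configuration graphs were embedded in polyhedral sets to prove $\mathsf{PSPACE}$-hardness by Reif (1979) and by Bürgisser and Cucker (2003). That idea is our starting point. It encodes one output bit in connectivity and leaves many spurious components. We must combine exponentially many computations coherently, in all dimensions, and leave no spurious topology.

We also use folding (Montúfar et al., 2014), bit extraction (Bartlett et al., 2019; Vardi et al., 2022), and the polyhedral complex of a network (Grigsby and Lindsey, 2022). Counting homotopy types by sign conditions is in the spirit of Basu and Vorobjov (2007).

## 3 Preliminaries

The dimension $D$ is fixed, and all constants may depend on it. Logarithms are binary, $x_+=\max\{x,0\}$, and PL means piecewise linear.

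**Thickened manifolds.** A *thickening* of a finite complex is a regular neighborhood of a PL embedded copy of it in $\mathbb R^D$. It is a compact $D$-manifold, the PL counterpart of a tubular neighborhood. A *shell* of a thickening is the boundary of a larger regular neighborhood containing it in its interior. The representatives of Yao et al. are, up to homeomorphism, thickenings of graphs. We write $\beta$ for the sum of the ranks of the integral homology groups.

**Networks.** A ReLU network $F:\mathbb R^D\to\mathbb R$ is layered and has an affine output. Its *size* is the number of hidden neurons, and its *decision region* is $\Omega(F)=\{F\ge0\}$. It has *precision* $b$ if all weights and biases are integer multiples of $2^{-b}$ of absolute value at most $2^b$.

**Definition 1 (Budget).** A *budget* is a triple $(s,w,L)$ of positive integers with $\max\{2L,w\}\le s\le wL$. Put
$$m=L\lceil\log(s/L)\rceil,\qquad B=swm,\qquad m^*=\min\{s,\ L\lceil\log s\rceil\}.$$
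A network is *within the budget* if it has size at most $s$, width at most $w$, at most $L$ hidden layers, and precision $m$.

We have $\log s\le m\le m^*$. Moreover $m^*=O(m)$ if $L\le s^{0.99}$ or $L\ge s/100$. Multiplying a budget by an integer $C$ multiplies $m$ by $C$ and $B$ by $C^3$. To constrain size alone we use the budget $(2s,2s,s)$. It has $m=s$ and $B=4s^3$, and it contains every network of size $s$ and precision $s$.

**Descriptions.** Fix a universal Turing machine with a read-only program tape, a work tape and a write-only output tape. We assume, as usual, that it simulates any other machine with constant additive overhead in program length and constant-factor overhead in work space.

**Definition 2 (Description).** A *$(B,m)$-description* of a simplicial complex $K$ is a program of at most $B$ bits that uses at most $m$ work cells, prints all simplices of $K$, and halts. The vertices are nonnegative integers below $2^m$.

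**Problem setup.** Let $D\ge\max\{2d+3,6\}$. The class $\mathcal M_1$ is, up to a homeomorphism of $\mathbb R^D$, a nonempty compact polyhedron of dimension at most $d$ or a thickening of one. This includes compact smooth $d$-submanifolds and their tubular neighborhoods. The class $\mathcal M_0$ is any closed set disjoint from $\mathcal M_1$.

A *topological representative* is a pair $(\Phi(\mathcal M_1),\Phi(\mathcal M_0))$, where $\Phi$ is a homeomorphism of $\mathbb R^D$. A network *separates* it if it is positive on the first set and negative on the second.

**Definition 3 (Topological cost).** The cost $\nu(\mathcal M_1,\mathcal M_0)$ is the least $s$ such that a network of size at most $s$ and precision $s$ separates some topological representative. The cost $\nu_{\mathbb R}$ is defined in the same way with arbitrary real weights.

**Definition 4 (Model complexity).** A *model* is a finite simplicial complex $K$ with maps $\mathcal M_1\to K\to\mathbb R^D\setminus\mathcal M_0$ whose composite is homotopic to the inclusion. We write $\kappa(\mathcal M_1,\mathcal M_0)$ for the least $s$ such that some model has an $(s^3,s)$-description.

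The two maps need not be described. The condition on $D$ can always be met by adding irrelevant features. A problem $(X,\mathcal M_0)$ in $\mathbb R^n$, with $X$ a compact polyhedron, becomes $(X\times\{0\},\mathcal M_0\times\mathbb R^{n+4})$, which has the same $\kappa$.

## 4 Main Results

We first determine which spaces occur as decision regions, and then pass to classification.

### 4.1 Complexity Arising from Topology

Fix a budget and a table of $m$-bit integers $P[j_1,j_2,j_3]$, indexed by $0\le j_1<\lceil s/w\rceil$ and $0\le j_2,j_3<w$. A *word computation* consists of $O(1)$ operations on integers of $O(m)$ bits. The allowed operations are integer affine combinations, comparisons, conditional selection, splitting into base-$2^m$ digits, and look-up in $P$. A look-up outside the table returns $0$.

A finite regular cell complex is *local* if its cells have distinct $O(m)$-bit integer labels with the following property. For each $i\le j$, a word computation decides whether two given integers label an $i$-cell and a $j$-cell, the first being a face of the second or equal to it.

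**Proposition 1 (Compiling a description).** *A nonempty $d$-dimensional complex with a $(B,m)$-description is simple homotopy equivalent to a complex of dimension at most $d+1$ that is local for a suitable table.*

**Proposition 2 (Realizing a local complex).** *Let $Z$ be a local complex of dimension at most $n$, and let $D\ge2n+1$. There is a network $F$ within the budget $O(1)\cdot(s,w,L)$ such that $\Omega(F)$ is a regular neighborhood of a polyhedron $E$. Here $E$ has dimension at most $n$ and is simple homotopy equivalent to $Z$, and $F>0$ on the interior of $\Omega(F)$.*

Proposition 1 is the main step. Over each potential simplex we place a space of partly evaluated Boolean expressions, with one clock for each dimension. This space has exactly two components, one for each final value, and both are contractible. Passing to a face multiplies the expression by the pending statement "this simplex is present". Since conjunction is idempotent, these face maps are compatible before any computation has finished. The unwanted part of the resulting space can then be made contractible.

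**Theorem 1 (Expressible topologies).** *There is an integer $C$ such that the following hold for every budget.*

*(a) Let $D\ge\max\{2d+3,6\}$. Every nonempty complex of dimension at most $d$ with a $(B,m)$-description has a thickening equal to $\Omega(F)$, where $F$ is within the budget $(Cs,Cw,CL)$ and is positive on the interior of $\Omega(F)$.*

*(b) The decision region of a network within the budget $(s,w,L)$ is homotopy equivalent to a complex of dimension at most $D$ with a $(CB,Cm^*)$-description.*

*(c) The decision region of a network of size at most $s$ with real weights is homotopy equivalent to a complex with at most $2^{Cs}$ simplices and a $(Cs^3,Cs^C)$-description.*

Thus, up to constant factors in size and input dimension, the homotopy types expressed with size and precision $s$ are exactly those with $(s^3,s)$-descriptions.

### 4.2 Overall Complexity of the Classifier

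**Theorem 2 (Main Theorem).** *For every problem in the setup of Section 3,*
$$C^{-1}\kappa(\mathcal M_1,\mathcal M_0)\le\nu(\mathcal M_1,\mathcal M_0)\le C\,\kappa(\mathcal M_1,\mathcal M_0),\qquad \nu_{\mathbb R}\le\nu\le C\,\nu_{\mathbb R}^{\,C},$$
*where $C$ does not depend on the problem. More generally, for every budget:*

*(a) If some model has a $(B,m)$-description, then a network within the budget $(Cs,Cw,CL)$ separates a topological representative.*

*(b) If a network within the budget $(s,w,L)$ separates a topological representative, then some model has a $(CB,Cm^*)$-description.*

*Proof Sketch.* A separating decision region has the homotopy type of a model, so Theorem 1 gives the lower bounds. Conversely, Theorem 1 realizes the $d$-skeleton of a model as a decision region. General position lets us move this region off $\mathcal M_0$, and then move $\mathcal M_1$ into it without crossing $\mathcal M_0$.

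Whenever $m^*=O(m)$, an architecture therefore matters only through the two numbers $m$ and $B$, up to constants. For $L\le w$ layers of width $w$, their orders are $L\log w$ and $w^2L^2\log w$.

**Corollary 1 (Thickened 1-manifolds).** *Let $D\ge6$, and let $\mathcal M_1$ be a thickened graph with total Betti number $\beta\ge2$. Then $\nu=O(\log\beta)$ for every $\mathcal M_0$, and $\nu_{\mathbb R}=\Omega(\log\beta)$ when $\mathcal M_0$ is a shell. The least size at which all such manifolds occur as decision regions, up to homeomorphism, is $\Theta(\beta^{1/6})$.*

For $2\le p\le2^n$ with binary digits $p_i$, let $X_p$ be the presentation complex of
$$\Big\langle a_0,\dots,a_n\ \Big|\ a_{i+1}=a_i^2\ (i<n),\ \ \textstyle\prod_i a_i^{p_i}=1\Big\rangle\cong\mathbb Z/p .$$
It has a triangulation with $O(n)$ simplices. Its Euler characteristic is $1$, so it has the Betti numbers of a point.

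**Corollary 2 (Betti numbers do not control the cost).** *Let $D\ge7$, let $\mathcal M_1$ be a thickening of $X_p$, and let $\mathcal M_0$ be a shell. Then $\nu$ and $\nu_{\mathbb R}$ are $\Theta(\log n)$ for $p=2^n$. They are $\Theta(n^{1/3})$ for all but a vanishing fraction of the primes $p<2^n$.*

**Corollary 3 (General complexes).** *Let $d\ge4$ and $D\ge2d+3$. The least size at which every complex of dimension at most $d$ with at most $N$ simplices has a thickening that is a decision region is $\Theta((N\log N)^{1/3})$. The lower bound already holds among complexes with the integral homology of a point.*

## 5 Conclusion

The topological part of the cost of classification is a space-bounded description length. Betti numbers give a logarithmic lower bound on the memory, and they do not control the length of the program.

Our results have four limitations. They do not count the cost of the homeomorphism, which depends on geometry. The upper bounds need $D\ge\max\{2d+3,6\}$. For real weights the general characterization holds up to a polynomial, although the three corollaries are sharp. Finally, $m$ and $m^*$ can differ by at most a logarithmic factor when $s/L$ grows more slowly than every power of $s$.

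## A Appendix

### A.1 Preliminary Results

We identify a finite poset with its order complex, and a regular cell complex with its face poset. An order-preserving retraction $\rho$ with $\rho(x)\le x$ for all $x$ is a homotopy equivalence.

**Lemma 1 (Barmak, 2011).** *Let $\pi:X\to Y$ be an order-preserving map of finite posets. If $\pi^{-1}(Y_{\ge y})$ is contractible for every $y$, then $\pi$ is a simple homotopy equivalence.*

**Lemma 2 (Koiran and Perifel, 2009, Theorem 1 of the arXiv version, after Renegar).** *Consider $t$ integer polynomials in $n$ variables, of degree at most $\delta$, with coefficients of at most $b$ bits. They have $(t\delta)^{O(n)}$ satisfiable sign conditions over $\mathbb R$. Given the polynomials and $(i,j)$, an algorithm with work space $(\log b)(n\log(t\delta))^{O(1)}$ outputs the $j$-th entry of the $i$-th satisfiable condition.*

The next lemma is standard. We derive it from general position, the regular neighborhood theorems and the $s$-cobordism theorem (Rourke and Sanderson, 1972, Chapters 3, 5 and 6).

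**Lemma 3.** *Let $X$ be a compact polyhedron of dimension at most $d$, and let $D\ge\max\{2d+3,6\}$.*

*(a) Suppose two PL embeddings of $X$ in an open set $O\subseteq\mathbb R^D$ are homotopic in $O$. Then a homeomorphism of $\mathbb R^D$ supported in $O$ carries any regular neighborhood in $O$ of the first image onto any such neighborhood of the second.*

*(b) If a polyhedron $E\subset\mathbb R^D$ of dimension at most $d+1$ is simple homotopy equivalent to $X$, then every regular neighborhood $\mathcal N$ of $E$ is a thickening of $X$.*

*Proof.* (a) By passing through a third embedding in general position, we may assume that the images are disjoint. Since $2(d+1)<D$, the homotopy can be made a PL embedding of $X\times[0,1]$ in $O$, keeping its ends fixed. This cylinder collapses to each end, so its regular neighborhood is a regular neighborhood of both ends. Apply uniqueness of regular neighborhoods, up to compactly supported ambient isotopy of $O$.

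(b) Realize the simple equivalence by an embedding $X\subset\operatorname{int}\mathcal N$, with regular neighborhood $\mathcal N'\subset\operatorname{int}\mathcal N$. Put $V=\mathcal N\setminus\operatorname{int}\mathcal N'$. Both $X$ and $E$ have codimension at least three. Hence, component by component, both ends of $V$ include by isomorphisms on $\pi_1$. Excision in the universal cover shows that $\partial\mathcal N'\to V$ is a simple equivalence, and duality shows that $V$ is an $s$-cobordism. It is a product because $D\ge6$. So $\mathcal N$ collapses to $X$ and is a regular neighborhood of it. ∎

### A.2 Compiling a Description

*Proof of Proposition 1.* Let $K$ be the given complex, and let $W\supseteq K$ be the $d$-skeleton of the simplex on $\{0,\dots,2^m-1\}$. Call $\sigma\in W$ *present* if $\sigma\in K$, and *absent* otherwise. Write $u(\sigma)=1$ or $0$ accordingly. Let $n_k$ be the number of absent $k$-simplices.

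**Step 1: the machine.** By rerunning the description, a fixed Turing machine answers two kinds of query in space $O(m)$: whether $\tau$ is present, and which simplex is the $i$-th absent $k$-simplex.

Store the description in the table $P$, which holds at least $swm$ bits. Simulate the Turing machine by a fixed counter machine, with the tape held as binary integers (Fischer et al., 1968). Its instructions are increment, decrement, zero test, and loading an entry of $P$. Its counters stay below $2^{C_0m}$ for a constant $C_0$.

Let $Q$ be the set of all configurations with counters in this range. Let $\varphi:Q\to Q$ perform one step, fixing halted configurations and ignoring overflows and underflows. Put $T=|Q|$. Let $e(q)\in\{0,1\}$ indicate whether the first counter equals $1$. Let $o_k(q)$ be the $k$-simplex listed in the first $k+1$ counters, or a fixed $k$-simplex if they list none. There are start configurations $q_\tau$ and $q_{k,i}$, holding the query and the numerical parameters, such that
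$$e(\varphi^Tq_\tau)=u(\tau),\qquad o_k(\varphi^Tq_{k,i})=\text{the $i$-th absent $k$-simplex}\quad(1\le i\le n_k).$$
The maps $\varphi,e,o_k$ and the start configurations are given by word computations.

**Step 2: spaces of pending truth values.** For $0\le k\le d$, take the cube $[0,T]^{\{k,\dots,d\}}$, whose coordinates we call *clocks*. Give it the Freudenthal triangulation. Its simplices are the chains $c=(v_0<\dots<v_g)$ of lattice points for which $v_g-v_0$ is a $0/1$ vector.

Let $a=v_0$ be the least vertex of $c$. The *variables over $c$* are symbols $x_{i,q}$, with $a_i<T$ and $q\in Q$, subject to the rule
$$x_{i,q}=x_{j,q}\quad\text{if clocks $i$ and $j$ agree at every vertex of }c. \tag{1}$$
A *term over $c$* is a Boolean function of these variables that depends on at most $(d-k+1)2^{d+1}$ of them. Terms that are equal as functions are the same term.

Let $c'$ be a face of $c$, with least vertex $a'$. The restriction $f|_{c'}$ of a term $f$ is obtained by the substitution
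$$x_{i,q}\mapsto\begin{cases}x_{i,q'}&\text{if }a'_i<T,\\ e(q')&\text{if }a'_i=T,\end{cases}\qquad\text{where } q'=\varphi^{a_i'-a_i}(q).$$
Clocks that agree on $c$ agree on $c'$, so this respects (1). Restrictions compose, and they do not increase the number of variables on which a term depends. The pairs $(c,f)$ therefore form a regular cell complex $R_k$, in which the faces of $(c,f)$ are the pairs $(c',f|_{c'})$.

Define $\operatorname{val}(c,f)$ by evaluating $f$ at $x_{i,q}=e(\varphi^{T-a_i}q)$. Restriction preserves this value.

*Claim: $\operatorname{val}^{-1}(0)$ and $\operatorname{val}^{-1}(1)$ are contractible.*

Process the lattice points $a\ne(T,\dots,T)$ in order of increasing coordinate sum, and put $a_i^+=\min\{a_i+1,T\}$. When $a$ is reached, every remaining simplex containing $a$ has least vertex $a$. These simplices form pairs $c$, $c\cup\{a^+\}$ with $a^+\notin c$. Removing the pairs in order of decreasing dimension is a sequence of elementary collapses.

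The two simplices of a pair have the same least vertex. They also have the same agreeing clocks, because $a_i=a_j$ implies $a_i^+=a_j^+$. So restriction is a bijection between their terms, and every collapse lifts to $R_k$. What remains lies over $(T,\dots,T)$, where the only terms are $0$ and $1$. This proves the claim.

**Step 3: gluing over $W$.** Let $\tau\subsetneq\sigma$ have dimensions $l<k$. Define $\mu_{\sigma\tau}:R_k\to R_l$ by
$$\mu_{\sigma\tau}(c,f)=(c^0,\ f\wedge U_\sigma^{\,l}),\qquad U^{\,i}_\sigma=\bigwedge_{\emptyset\ne\eta\subseteq\sigma}x_{i,q_\eta},$$
where $c^0$ is $c$ with the new clocks $l,\dots,k-1$ set to zero. The new term obeys the bound on the number of variables. The map is order-preserving, since restriction does not change variables whose clock is identically zero. Because $K$ is a subcomplex,
$$\operatorname{val}(\mu_{\sigma\tau}z)=\operatorname{val}(z)\,u(\sigma). \tag{2}$$

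Let $\eta\subsetneq\tau$ have dimension $j$. After applying both $\mu_{\sigma\tau}$ and $\mu_{\tau\eta}$, the clocks $j$ and $l$ are both identically zero. Rule (1) then gives $U^{\,l}_\sigma\wedge U^{\,j}_\tau=U^{\,j}_\sigma$. Hence
$$\mu_{\tau\eta}\,\mu_{\sigma\tau}=\mu_{\sigma\eta}. \tag{3}$$

Put $\mu_{\sigma\sigma}=\mathrm{id}$. Let $Z^0$ consist of the pairs $(\sigma,z)$ with $\sigma\in W$ and $z\in R_{\dim\sigma}$, ordered by
$$(\tau,z')\le(\sigma,z)\iff\tau\subseteq\sigma\ \text{ and }\ z'\le\mu_{\sigma\tau}z.$$
By (3) this is a poset. The elements below $(\sigma,c,f)$ form the face poset of $\sigma\times c$. So $Z^0$ is a regular cell complex, and a cell with $\dim\sigma=k$ has dimension at most $k+(d-k+1)=d+1$.

Order the set $Y=W\times\{0,1\}$ by putting $(\tau,b')<(\sigma,b)$ when $\tau\subsetneq\sigma$ and $b'=b\,u(\sigma)$. By (2), the map $\pi(\sigma,z)=(\sigma,\operatorname{val}z)$ is order-preserving, and
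$$\pi^{-1}(Y_{\ge(\tau,b)})=\{(\sigma,z):\ \sigma\supseteq\tau,\ \operatorname{val}(\mu_{\sigma\tau}z)=b\}.$$
The map $(\sigma,z)\mapsto(\tau,\mu_{\sigma\tau}z)$ is order-preserving and lies below the identity. It retracts this set onto a copy of $\operatorname{val}^{-1}(b)$. By the claim and Lemma 1, $\pi$ is a simple homotopy equivalence.

The cells $(\sigma,1)$ with $\sigma$ present form a copy of $K$, which is a union of components of $Y$. The rest of $Y$, denoted $W'$, is $W\times\{0\}$ together with a second copy of each absent simplex, attached along the same boundary. Therefore
$$Z^0=Z^1\sqcup J,$$
where $Z^1$ is simple homotopy equivalent to $K$, and $\pi:J\to W'$ is a homotopy equivalence.

**Step 4: making $J$ contractible.** Write $\mathbf 0$ for the origin of a clock cube. The cells $(\sigma,\mathbf 0,0)$ form a copy $W_0\subset J$ of $W$. For a $k$-simplex $\sigma$, put
$$\sigma^*=(\sigma,\mathbf 0,\neg U^{\,k}_\sigma).$$
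By (1), the proper faces of $\sigma^*$ are the cells $(\tau,\mathbf 0,0)$ with $\tau\subsetneq\sigma$. So $\sigma^*$ and the copy of $\sigma$ in $W_0$ form a sphere $\Sigma_\sigma$. The value of $\sigma^*$ is $1-u(\sigma)$, so $\Sigma_\sigma\subset J$. If $\sigma$ is absent, $\pi$ maps $\Sigma_\sigma$ isomorphically onto the two copies of $\sigma$ in $W'$.

Let $S^k$ consist of two standard $k$-simplices glued along their boundary. The order of the vertices identifies it with each $\Sigma_\sigma$ of dimension $k$.

Let $\Gamma_k$ be the following graph. Its vertices are the pairs $(t,q)\in\{0,\dots,T\}\times Q$ and the $k$-simplices of $W$. Join $(t,q)$ to $(t+1,\varphi q)$ for $t<T$, and join $(T,q)$ to $o_k(q)$. This is a forest whose roots are the $k$-simplices. Attach to $J$:

1. a cone over $W_0$;
2. for each $k$, the product $S^k\times\Gamma_k$, identifying $S^k\times\{\sigma\}$ with $\Sigma_\sigma$ at every root;
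3. for each $k$ and $1\le i\le n_k$, a $(k+1)$-cell with boundary $S^k\times\{(0,q_{k,i})\}$.

The result $J^+$ is regular and has dimension at most $d+1$. Retracting the forests to their roots moves the attaching maps in item 3 to the spheres $\Sigma_\sigma$ with $\sigma$ absent, each exactly once.

Consequently $J^+$ is homotopy equivalent to $W'$ with a cone over $W\times\{0\}$ and one cell between the two copies of each absent simplex. Each such cell collapses through the second copy, leaving the cone. So $J^+$ is contractible.

Join the cone point to one vertex of $Z^1$ by an edge, and call the whole complex $Z$. Since the trivial group has trivial Whitehead group, attaching a finite contractible complex at a point does not change the simple homotopy type. Thus $Z$ is simple homotopy equivalent to $K$.

**Step 5: locality.** Encode a term by the sorted list of variables on which it depends and by its truth table. Write each variable with the least clock index allowed by (1). Every cell of $Z$ then has a unique encoding by $O(1)$ integers of $O(m)$ bits. Concatenate these into a label, in fields whose lengths are multiples of $m$.

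Validity of a label is checked by a bounded number of comparisons, using $T$ and the $n_k$ as constants. Each cell has $O(1)$ faces. To find their labels, one evaluates $\varphi$, $e$, $o_k$ or a start configuration $O(1)$ times. One then detects coinciding variables, updates a truth table of bounded size, and sorts a bounded list. These are word computations, so $Z$ is local. ∎

### A.3 Realizing a Local Complex

Call a network *affordable* if it has integer weights of $O(m)$ bits, size $O(s)$, width $O(w)$ and depth $O(L)$. A bounded number of affordable networks with $O(1)$ inputs and outputs can be combined in series or in parallel. Values are carried forward by $x=x_+-(-x)_+$.

**Lemma 4.** *Every word computation is performed exactly, on integer inputs in its range, by an affordable network. For $H=2^{O(m)}$, some affordable network $\psi\ge0$ vanishes on $[0,H]$ exactly at the integers.*

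*Proof.* On integers, $[x\ge y]=(x-y+1)_+-(x-y)_+$. For $0\le x,y\le M$ and $b\in\{0,1\}$, selection is given by $(x-M(1-b))_++(y-Mb)_+$. Signed values are shifted first.

Put $r=2^{\lceil\log(s/L)\rceil}$, so that $r^L=2^m$ and $r\le2s/L\le2w$. The leading base-$r$ digit of an integer $0\le y<r^{j+1}$ is $\sum_{a=1}^{r-1}[y\ge ar^j]$. Removing digits one at a time, and accumulating them in $O(1)$ registers, splits $y$ into base-$2^m$ digits. This takes $O(L)$ layers of width $O(r)$.

For the look-up, use
$$P[j_1,j_2,j_3]=\sum_{i_1,i_3}\Big(\sum_{i_2}P[i_1,i_2,i_3]\,[j_2=i_2]-2^m\big(2-[j_1=i_1]-[j_3=i_3]\big)\Big)_+ .$$
Each of the $\lceil s/w\rceil\le L$ values of $i_1$ takes $O(1)$ layers of width $O(w)$, so the total size is $O(s)$.

Finally, the map $y\mapsto\operatorname{dist}(y,2r^j\mathbb Z)$ sends $[0,r^{j+1}]$ onto $[0,r^j]$ and preserves distance to $\mathbb Z$. It has $r$ linear pieces there, with integer slopes and breakpoints. Compose $O(L)$ such maps to reach $[0,1]$, and finish with $(\min\{y,1-y\})_+$. ∎

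*Proof of Proposition 2.* Let all labels lie in $[0,H]$, where $H=2^{O(m)}$ is an integer. Use coordinates $(h_1,\dots,h_n,y_0,\dots,y_n,z)$ on $\mathbb R^D$, and put $h_0=1-\sum_{i\ge1}h_i$. Let $E$ be the set of points satisfying:

- $h_i\ge0$ and $0\le y_i\le H$ for all $i$, and $z=0$;
- whenever $h_i>0$, the number $y_i$ labels an $i$-cell of $Z$, and these cells form a chain.

**The topology of $E$.** The set $E$ is a subcomplex of the product of the $n$-simplex with the unit cubical grid on $[0,H]^{n+1}$. Its cells are the pairs $(I,\square)$, where $\emptyset\ne I\subseteq\{0,\dots,n\}$ and the coordinates $y_I$ are constant on the grid cell $\square$ and label a chain. Their dimension is at most $(|I|-1)+(n+1-|I|)=n$.

Send each cell to its chain. This is an order-preserving map to the poset of nonempty chains of $Z$. Let $\gamma$ be a chain with index set $I$. The preimage of the chains containing $\gamma$ retracts, by $(I',\square)\mapsto(I,\square)$, onto the face poset of the subdivided cube $\{y_I=\gamma\}$. By Lemma 1, $E$ is simple homotopy equivalent to $Z$.

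**A network with zero set $E$.** For $i\le j$, Lemma 4 gives an affordable network $\chi_{ij}$ that equals $0$ on pairs of labels of incident $i$- and $j$-cells, and $1$ on all other integer pairs in $[0,H]^2$. Put
$$g_{ij}=\psi(y_i)+\psi(y_j)+\chi_{ij}(y_i,y_j)_+,$$
$$G=\|z\|_1+\sum_i\big((-h_i)_++(-y_i)_++(y_i-H)_+\big)+\sum_{i\le j}\big(\min\{h_i,h_j,g_{ij}\}\big)_+ .$$
Then $G$ is affordable and nonnegative, and $G^{-1}(0)=E$. The values of $\chi_{ij}$ at nonintegral points do not matter, because of the terms $\psi$.

**Thickening.** The set $\{G\le1\}$ lies in the interior of a box with integer corners and side $2^{O(m)}$. Cut this box into the polytopes on which all neurons have fixed signs. Triangulate them without new vertices, so that $G$ is affine on each simplex.

On each polytope, all preactivations have integer coefficients of absolute value at most $2^{O(mL)}$. By Cramer's rule, every positive value of $G$ at a vertex exceeds $1/\Lambda$, for some $\Lambda=(2^m)^{O(L)}$. Now $E$ is a full subcomplex, and $\{G\le1/\Lambda\}$ is its derived neighborhood, obtained by placing the new vertices on the level $1/\Lambda$. It is therefore a regular neighborhood, with interior $\{G<1/\Lambda\}$.

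Take $F=1-\Lambda G$. Multiplication by $\Lambda$ costs $O(L)$ further layers of one neuron each. ∎

### A.4 Expressible Topologies

*Proof of Theorem 1.* Part (a) follows from Proposition 1, Proposition 2 with $n=d+1$, and Lemma 3(b).

For (b) and (c), assign to each point of $\mathbb R^D$ the vector of signs of all preactivations and of the output. A prescribed sign vector $\varepsilon$ determines which neurons are active. It therefore determines affine forms $z_j^\varepsilon$ for all preactivations and the output. By induction on the layers, a point has sign vector $\varepsilon$ exactly when the forms $z_j^\varepsilon$ have signs $\varepsilon$ there.

The nonempty sets of constant sign vector are the relatively open cells of a polyhedral complex. Its face order is the coordinatewise order generated by $0<+$ and $0<-$. Let $Y_F$ be the order complex of the cells with nonnegative output sign. It has dimension at most $D$ and at most $3^{s+1}$ vertices, hence $2^{O(s)}$ simplices.

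Choosing a point in each cell gives a map $Y_F\to\Omega(F)$, linear on simplices. It sends the cone formed by the faces of a cell into the closure of that cell, which is convex. Both sets are contractible, so the map is a homotopy equivalence by the gluing lemma. It remains to print $Y_F$.

**Listing sign vectors.** Consider $O(s)$ affine forms on $\mathbb R^D$. Adjoin the forms $1,x_1,\dots,x_D$ and homogenize. The resulting arrangement in $\mathbb R^{D+1}$ has pointed cones. Each ray is cut out by $D$ independent forms, and its sign vector is read from the signs of the maximal minors of the coefficient matrix.

By Carathéodory's theorem, every nonzero sign vector is a composition of at most $D+1$ sign vectors of rays, where composition takes the first nonzero sign in each coordinate. Conversely, every such composition occurs. Keep those that are positive on the homogenizing coordinate. This lists the $s^{O(1)}$ sign vectors of the original forms, in space $O(\log s)$, from the signs of the minors.

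**Part (b).** The program stores the architecture and the $O(sw)$ weights, using $O(B)$ bits. We give two ways of naming cells. In either case it prints $Y_F$ by testing all tuples of at most $D+1$ names for being chains.

First, name a cell by $\varepsilon$ itself. The forms $z_j^\varepsilon$ come from products of at most $s+1$ matrices of polynomial size, which a balanced product tree evaluates in space $O(\log^2s)$. We can then test whether $\varepsilon$ occurs. The total space is $O(s)$.

Second, name a cell layer by layer. A *state* consists of a sign vector that occurs on the first $\ell$ layers, together with their affine forms. It has $s^{O(1)}$ bits. From a state, one computes in logarithmic space the forms of the next layer and the sorted list of extensions of the sign vector that occur. An index of $O(\log s)$ bits selects the next state.

A cell is thus uniquely named by $L+1$ indices. Each of its signs is computed by composing $L+1$ logarithmic-space maps on strings of length $s^{O(1)}$, recomputing intermediate bits on demand. The total space is $O(L\log s)$. The better of the two methods uses space $O(m^*)$.

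**Part (c).** Regard the $O(s^2)$ weights as variables. Over all $\varepsilon$, the minors above form a family of $2^{O(s)}$ integer polynomials of degree $O(s)$. Their coefficients have polynomially many bits, and can be computed in polynomial space from the architecture by expanding over paths in the network.

By Lemma 2, the actual weights realize one of $2^{O(s^3)}$ sign conditions. The program stores the architecture and the index of this condition. Lemma 2 recovers the sign of any minor in space $s^{O(1)}$. This suffices to test which $\varepsilon$ occur, and so to print $Y_F$. ∎

### A.5 Overall Complexity of the Classifier

*Proof of Theorem 2.* If $F$ separates the representative given by $\Phi$, then
$$\mathcal M_1\subseteq\Phi^{-1}(\Omega(F))\subseteq\mathbb R^D\setminus\mathcal M_0 .$$
So $Y_F$ is a model. Theorem 1(b) proves (b), and Theorem 1(c) gives $\kappa\le C\nu_{\mathbb R}^{\,C}$.

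For (a), put $O=\mathbb R^D\setminus\mathcal M_0$. After a homeomorphism, $X\subseteq\mathcal M_1\subseteq\mathcal N_0\subset O$, where $X$ is a polyhedron of dimension at most $d$ and $\mathcal N_0$ is a regular neighborhood of $X$. The model gives maps $f:X\to K$ and $g:K\to O$ with $gf$ homotopic to the inclusion.

By cellular approximation we may replace $K$ by its $d$-skeleton. Filtering the output adds $O(1)$ bits to the description and multiplies its memory by a constant. Theorem 1(a) then gives a network $F$, within a constant multiple of the budget, whose decision region is a thickening of $K$.

By general position, assume that $g$ is a PL embedding. Let $\mathcal N\subset O$ be a regular neighborhood of $g(K)$. Lemma 3(a), applied in $\mathbb R^D$, gives a homeomorphism $\Phi_1$ with $\Phi_1(\mathcal N)=\Omega(F)$.

Perturb $gf$ to a PL embedding of $X$ in $\operatorname{int}\mathcal N$. This embedding is homotopic in $O$ to the inclusion. Lemma 3(a), now applied in $O$, gives a homeomorphism $\Phi_0$ that fixes $\mathcal M_0$ and carries $\mathcal N_0$ into $\operatorname{int}\mathcal N$. Then $\Phi_1\Phi_0$ sends $\mathcal M_1$ into the interior of $\Omega(F)$ and sends $\mathcal M_0$ outside $\Omega(F)$. This proves (a).

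Applying (a) and (b) to the budgets $(2s,2s,s)$ gives $\nu=\Theta(\kappa)$. The comparison with $\nu_{\mathbb R}$ follows. ∎

The corollaries use two observations. First, by Theorem 1(c), networks of size at most $s$ with real weights produce only $2^{O(s^3)}$ homotopy types. Second, if $\mathcal M_0$ is a shell, then $\mathcal M_1\to\mathbb R^D\setminus\mathcal M_0$ is a homotopy equivalence onto a union of components. In that case $H_*(\mathcal M_1)$ injects into the homology of every model.

*Proof of Corollary 1.* The manifold $\mathcal M_1$ is a homotopy retract of a disjoint union of $\beta$ wedges of $\beta$ circles. This graph is therefore a model for every $\mathcal M_0$. It has an $(O(\log\beta),O(\log\beta))$-description, so $\nu=O(\log\beta)$. For a shell, injectivity and Theorem 1(c) give $\beta\le2^{C\nu_{\mathbb R}}$.

A thickened graph is a disjoint union of orientable handlebodies, and a component of genus $g$ contributes $g+1$ to $\beta$. Both the homeomorphism types and the homotopy types therefore correspond to the partitions of $\beta$. There are $2^{\Omega(\sqrt\beta)}$ of these, so realizing all of them requires $s^3=\Omega(\sqrt\beta)$.

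Conversely, let a partition have distinct parts $a_1>\dots>a_t$, with multiplicities $b_j$. Put $\delta_j=a_j-a_{j+1}$, where $a_{t+1}=0$. Then $\sum_j j\delta_j\le\beta$ and $\sum_j(t+1-j)b_j\le\beta$. By the inequality of arithmetic and geometric means, both $\sum_j\log\delta_j$ and $\sum_j\log b_j$ are at most
$$\log\frac{(\beta/t)^t}{t!}\le t\log\frac{\mathrm e\beta}{t^2}=O(\sqrt\beta).$$
Also $t\le\sqrt{2\beta}$. Self-delimiting codes for the $\delta_j$ and $b_j$ thus give an $(O(\sqrt\beta),O(\log\beta))$-description of a corresponding graph. Theorem 1(a) applies with $s=O(\beta^{1/6})$. ∎

*Proof of Corollary 2.* A triangulation of $X_p$ is a model. It can be printed in memory $O(\log n)$ from the digits of $p$, or from $n$ alone if $p=2^n$. Theorem 2 gives both upper bounds.

If a network $F$ of size $s$ separates a representative, then $\mathbb Z/p$ embeds in $H_1(Y_F)$. Let $t\le2^{Cs}$ be the number of triangles of $Y_F$. The order of the torsion subgroup of $H_1(Y_F)$ divides a nonzero minor of the boundary matrix $\partial_2$. Its columns have norm $\sqrt3$, so Hadamard's inequality bounds this order by $3^{t/2}$. For $p=2^n$ this forces $s=\Omega(\log n)$.

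The same bound shows that each homotopy type serves at most $2^{Cs}$ primes. Hence all networks of size at most $s$ together serve at most $2^{O(s^3)}$ primes. For $s\le cn^{1/3}$ with $c$ small, this is at most $2^{n/2}$, a vanishing fraction of the primes below $2^n$. ∎

*Proof of Corollary 3.* Listing the simplices gives an $(O(N\log N),O(\log N))$-description. Theorem 1(a) yields the upper bound.

Let $A$ be the presentation complex of $\langle a,b\mid a^5=b^3=(ab)^2\rangle$. It is acyclic, and its fundamental group $\mathrm{SL}_2(\mathbb F_5)$ is finite and directly indecomposable. Take a simple graph $\Gamma$ with $n$ vertices and $2n$ edges. Start from a wedge of copies $A_v$ of $A$, one for each vertex. For each edge $uv$, attach $A_u\times A_v$ along $A_u\vee A_v$.

The resulting 4-dimensional complex has a triangulation with $O(n)$ simplices, and it is acyclic by the Künneth formula. Its fundamental group is the graph product over $\Gamma$ of copies of $\mathrm{SL}_2(\mathbb F_5)$. Radcliffe (2003) proved that a representation of a group as a graph product of finite directly indecomposable groups is unique. So the homotopy type determines $\Gamma$.

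There are at least $\binom{n(n-1)/2}{2n}/n!=2^{\Omega(n\log n)}$ such graphs up to isomorphism. Taking $n$ proportional to $N$ gives $s^3=\Omega(N\log N)$. ∎
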